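\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\ENSum}{\ensuremath{\mathsf{ENN_{SoM}}}}
\newcommand{\EPSum}{\ensuremath{\mathsf{EP_{SoM}}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\AAA}{\ensuremath{\mathfrak A}}
\newcommand{\BBB}{\ensuremath{\mathfrak B}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On reducing weighted sums of powers of rational diagonalizable matrices to the simple case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On reducing diagonalizable matrices to simple matrices}
\institute{}
\maketitle

\begin{abstract}
Several questions about linear dynamical systems concern a sequence $\sum_{i=1}^m w_iA_i^n$, where the weights $w_i$ and the matrices $A_i$ are rational. Akshay, Chakraborty and Pal used a perturbation analysis to reduce every positive scaling invariant property of this sequence from diagonalizable matrices to real algebraic simple matrices, i.e., matrices without repeated eigenvalues.

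We give a short proof of their theorem, based on one identity between block diagonal matrices. For every rational diagonalizable $k\times k$ matrix $A$, there are rational simple matrices $B_0,\ldots,B_r$, with $r\le k$, such that $A^n=B_1^n+\cdots+B_r^n-(r-1)B_0^n$ for all $n\ge0$. With weights of either sign allowed, as in the original problem, this gives a polynomial-time reduction that stays within the rationals and leaves the sequence unchanged. It therefore applies to every property of the sequence.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A discrete-time linear dynamical system is described by the powers of a matrix. When several such systems are aggregated, or when a system runs in one of several modes and we do not observe which, one is led to a weighted sum of powers. Let $\AAA=\{(w_1,A_1),\ldots,(w_m,A_m)\}$ consist of rational weights and rational $k\times k$ matrices. Akshay, Chakraborty and Pal~\cite{ACP} introduced the problems \ENSum{} and \EPSum{}, which ask whether all entries of $\sum_i w_iA_i^n$ are non-negative (resp.\ positive) from some $n$ onwards. One may equally ask whether this holds for all $n$, whether some entry ever vanishes, and so on.

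Procedures for such problems often assume that eigenvalues are distinct. This suggests the following question. \emph{\bfseries Given a procedure that decides a property of $\sum_i w_iA_i^n$ when all $A_i$ are simple, can we decide the same property when all $A_i$ are diagonalizable?} The main reduction theorem of~\cite{ACP} (Theorem~5 there) answers yes for positive scaling invariant properties, provided the procedure accepts real algebraic matrices.

The proof in~\cite{ACP} diagonalizes each matrix over $\mathbb{C}$, with conjugate eigenvectors suitably paired, and multiplies the eigenvalues by rational factors chosen to avoid a set of forbidden ratios. It then shows that the perturbed matrices are real algebraic, sums over rotations of the factors within each eigenspace, and aligns the different $A_i$ using the least common multiple of their largest multiplicities. This recovers the original sequence up to a positive factor that depends on $n$.

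We keep from~\cite{ACP} the idea of replacing one diagonalizable matrix by several simple ones in a common basis, but we do not perturb any eigenvalue. We cut the matrix into simple blocks, pad each block to full size with fresh eigenvalues, and subtract the padding. Our contributions are as follows.
\begin{enumerate}
\item We prove the reduction theorem from a textbook block decomposition, whose proof we include, and a one-line identity. No computation with algebraic numbers is involved.
\item The same proof gives a stronger statement (Theorem~\ref{thm:main}). From $m$ rational diagonalizable $k\times k$ matrices, it produces in polynomial time at most $m(k+1)$ \emph{rational} simple matrices, with rational weights of either sign, that define \emph{exactly} the same sequence. Thus scaling invariance is not needed.
\item The proof covers matrices that have $0$ as a repeated eigenvalue. The construction in the arXiv version of~\cite{ACP} does not make these simple, since rescaling cannot separate two zero eigenvalues.
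\end{enumerate}

\subsection{Other related work}

The paper~\cite{ACP} also gives reductions between \ENSum{}, \EPSum{} and the corresponding problems for linear recurrence sequences. We neither use nor revisit those reductions. Ultimate non-negativity of simple rational recurrences was shown decidable by Ouaknine and Worrell~\cite{OW}. Their theorem underlies the decidability corollary, both in~\cite{ACP} and here, but plays no part in the proof of Theorem~\ref{thm:main}.

For the powers of a single rational matrix, D'Costa, Ouaknine and Worrell~\cite{DOW} have since shown that eventual non-negativity is decidable, and a preprint of D'Costa~\cite{DC} gives a polynomial-time algorithm. These arguments use the fact that a product of non-negative powers is again a non-negative power, and they do not address the reduction for weighted sums. The proof in~\cite{ACP} is the only earlier proof of that reduction known to us.

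\section{Preliminaries}
\label{sec:prelim}

A matrix $A\in\QQ^{k\times k}$ is \emph{simple} if it has $k$ distinct complex eigenvalues, and \emph{diagonalizable} if it is similar over $\mathbb{C}$ to a diagonal matrix. If $A$ is diagonalizable, then $g(A)=0$ for every polynomial $g$ that vanishes at all eigenvalues of $A$. We write $\diag(C_1,\ldots,C_r)$ for the block diagonal matrix with square blocks $C_1,\ldots,C_r$, and we take $A^0$ to be the identity matrix. Rationals are encoded in binary.

Following~\cite{ACP}, an \emph{instance} is a finite collection $\AAA=\{(w_1,A_1),\ldots,(w_m,A_m)\}$ of $k\times k$ matrices with arbitrary rational weights, and $\sum\AAA^n$ stands for $\sum_{i=1}^m w_iA_i^n$. If a matrix is listed more than once, its weights are added. A \emph{property} is a set $\mathcal{P}$ of sequences of matrices. Its \emph{decision problem} asks, given $\AAA$, whether the sequence $(\sum\AAA^n)_{n\ge1}$ belongs to $\mathcal{P}$. The property is \emph{positive scaling invariant} if multiplying all $A_i$ by a common positive real never changes the answer. Both \ENSum{} and \EPSum{} arise from such properties.

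For running times, we use the facts that Gaussian elimination, computing characteristic polynomials, and factoring in $\QQ[x]$~\cite{LLL} can all be done in polynomial time.

\section{Reduction from diagonalizable to simple matrices}
\label{sec:reduction}

The idea can be seen on the $2\times2$ identity matrix. For all $n\ge0$,
\[
\begin{bmatrix}1&0\\0&1\end{bmatrix}^n
=\begin{bmatrix}1&0\\0&3\end{bmatrix}^n
+\begin{bmatrix}2&0\\0&1\end{bmatrix}^n
-\begin{bmatrix}2&0\\0&3\end{bmatrix}^n .
\]
The three matrices on the right are simple. Each of the first two keeps one diagonal entry of the original, and the third cancels the padding.

In general, blocks take the place of diagonal entries. They are supplied by the following classical case of the rational canonical form (see, e.g.,~\cite[Chapters~6 and~7]{HK}).

\begin{lemma}
\label{lem:blocks}
Given a diagonalizable $A\in\QQ^{k\times k}$, one can compute in polynomial time an invertible rational matrix $S$ and rational simple matrices $C_1,\ldots,C_r$ such that $A=S\diag(C_1,\ldots,C_r)S^{-1}$.
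\end{lemma}

\begin{proof}
Let $p$ range over the distinct monic irreducible factors in $\QQ[x]$ of the characteristic polynomial of $A$. These are pairwise coprime, and their product annihilates $A$ because $A$ is diagonalizable. Hence $\QQ^k=\bigoplus_p\ker p(A)$.

With $x$ acting as $A$, the space $\ker p(A)$ is a vector space over the field $\QQ[x]/(p)$. Choose a basis over this field, and replace each basis vector $v$ by the list $v,Av,\ldots,A^{\deg p-1}v$. This gives a basis of $\ker p(A)$ over $\QQ$. On the span of each list, $A$ acts as the companion matrix of $p$, which is simple because an irreducible rational polynomial has no repeated root. Take all these lists as the columns of $S$.

To compute $S$, factor the characteristic polynomial and find a $\QQ$-basis of each kernel. Scan this basis, keeping a vector and its list whenever the vector lies outside the span of the lists already kept. Every vector involved is $A^lv$ for some $l<k$ and some $v$ in one of these bases, so it has polynomial bit size. \qed
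\end{proof}

\begin{lemma}
\label{lem:identity}
Given a diagonalizable $A\in\QQ^{k\times k}$, one can compute in polynomial time simple matrices $B_0,\ldots,B_r\in\QQ^{k\times k}$, with $r\le k$, such that
\begin{equation}
\label{eq:identity}
A^n=B_1^n+\cdots+B_r^n-(r-1)B_0^n\qquad\text{for all }n\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Write $A=S\diag(C_1,\ldots,C_r)S^{-1}$ as in Lemma~\ref{lem:blocks}. Among $1,\ldots,2k$, pick $k$ distinct integers that are not eigenvalues of $A$. Use each of them once to fill diagonal matrices $D_1,\ldots,D_r$, where $D_j$ has the size of $C_j$. Set
\begin{align*}
B_0&=S\diag(D_1,\ldots,D_r)S^{-1},\\
B_j&=S\diag(D_1,\ldots,D_{j-1},C_j,D_{j+1},\ldots,D_r)S^{-1}\qquad(1\le j\le r).
\end{align*}
The eigenvalues of $C_j$ are distinct eigenvalues of $A$, while the chosen integers are distinct and are not eigenvalues of $A$. So $B_0,\ldots,B_r$ are simple.

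The matrix $S^{-1}(B_1^n+\cdots+B_r^n)S$ is block diagonal, with $j^{th}$ block $C_j^n+(r-1)D_j^n$. The same is true of $S^{-1}(A^n+(r-1)B_0^n)S$, and (\ref{eq:identity}) follows. \qed
\end{proof}

The main theorem is now obtained by linearity.

\begin{theorem}
\label{thm:main}
Let $\AAA$ be an instance with $m$ rational diagonalizable $k\times k$ matrices. One can compute in polynomial time an instance $\BBB$, with at most $m(k+1)$ rational simple $k\times k$ matrices and with rational (possibly negative) weights, such that
\[
\sum\BBB^n=\sum\AAA^n\qquad\text{for all }n\ge0 .
\]
Consequently, for every property, the decision problem on rational diagonalizable matrices reduces in polynomial time to the decision problem on rational simple matrices.
\end{theorem}

\begin{proof}
For each pair $(w,A)$ in $\AAA$, apply Lemma~\ref{lem:identity} to $A$ and replace the pair by $(w,B_1),\ldots,(w,B_r)$ and $((1-r)w,B_0)$. By (\ref{eq:identity}), the resulting instance $\BBB$ defines the same sequence as $\AAA$, so the two instances have the same answer for every property. \qed
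\end{proof}

Rational numbers are real algebraic. Restricting to positive scaling invariant properties therefore gives Theorem~5 of~\cite{ACP} in full. Corollary~2 of~\cite{ACP}, which approximates $\sum\AAA^n$ entrywise within $\varepsilon^n$ by an instance with simple matrices, also follows, with error zero.

\paragraph{Remark (signs of the weights).}
An exact identity cannot always be had with positive weights. Suppose that $\sum_j v_jB_j^n$ is the $3\times3$ identity matrix for all $n\ge1$, with all $v_j>0$. Taking traces gives $\sum_\lambda c_\lambda\lambda^n=3$, where $\lambda$ ranges over the distinct non-zero eigenvalues of the $B_j$ and every $c_\lambda$ is positive. Geometric sequences with distinct non-zero ratios are linearly independent, so all eigenvalues lie in $\{0,1\}$. Hence no $B_j$ is simple.

The construction of~\cite{ACP} gives up exactness and reuses the input weights. This feature is not part of their theorem, but it can be recovered by applying their rotation idea to the blocks of Lemma~\ref{lem:blocks}. Assume, as that construction requires, that no $A_i$ has $0$ as a repeated eigenvalue. Fix an integer $t\ge2$ exceeding $|\lambda/\mu|$ for all non-zero eigenvalues $\lambda,\mu$ of the $A_i$. Replace each pair $(w,A)$ by the $k$ pairs
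\[
\Bigl(w,\;S\diag\bigl(t^{(u+1)\bmod k}\,C_1,\ldots,t^{(u+r)\bmod k}\,C_r\bigr)S^{-1}\Bigr),\qquad 0\le u<k .
\]
For fixed $u$ the exponents are distinct, so non-zero eigenvalues from different blocks have different moduli, and the matrix is simple. As $u$ varies, each block receives each exponent once. Thus the new instance defines the sequence $(1+t^n+\cdots+t^{(k-1)n})\sum\AAA^n$.

\section{Decision procedures for diagonalizable matrices}
\label{sec:decision}

For completeness, we also derive the decidability statement of~\cite[Corollary~3]{ACP}. It is obtained there by extending the theorem below to real algebraic recurrences. The published rational version suffices.

A sequence $(u_n)_{n\ge0}$ \emph{satisfies} a polynomial $g=\sum_l g_lx^l$ if $\sum_l g_lu_{n+l}=0$ for all $n\ge0$.

\begin{theorem}[Ouaknine and Worrell~{\cite[Theorem~4.3]{OW}}]
\label{thm:ow}
Let $g\in\QQ[x]$ be monic, with no repeated root and with $g(0)\ne0$. Given $g$ and the first $\deg g$ terms of a rational sequence $(u_n)$ that satisfies $g$, one can decide in polynomial space whether $u_n\ge0$ for all sufficiently large $n$.
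\end{theorem}

By Theorem~\ref{thm:main}, it would be enough to treat rational simple matrices. For these two particular problems, the argument works directly for diagonalizable matrices, as observed in the remark that closes Section~5 of~\cite{ACP}.

\begin{corollary}
\label{cor:decide}
For rational weights and rational diagonalizable matrices, \ENSum{} and \EPSum{} are in \PSPACE{}.
\end{corollary}

\begin{proof}
Multiplying all weights and matrices by a common denominator $c>0$ multiplies $\sum\AAA^n$ by $c^{n+1}$. We may therefore assume that they are integral.

Let $g$ be the monic polynomial whose roots, each taken once, are $1$ and the non-zero eigenvalues of the $A_i$. It is the square-free part of $(x-1)\prod_i\det(xI-A_i)$ with any factor $x$ removed, so it is rational and computable in polynomial time. Since $x\,g(x)$ vanishes at every eigenvalue of $A_i$, we have $A_i^{n+1}g(A_i)=0$ for all $n\ge0$.

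Fix a position in the matrix, and let $u_n\in\mathbb{Z}$ be the entry of $\sum\AAA^{n+1}$ in that position. Then $(u_n)$ satisfies $g$. So does $(u_n-1)$, because $g(1)=0$. Moreover, $u_n>0$ iff $u_n-1\ge0$. For each of the $k^2$ positions, apply Theorem~\ref{thm:ow} to $(u_n)$ in the case of \ENSum{}, and to $(u_n-1)$ in the case of \EPSum{}. Accept iff all answers are yes. \qed
\end{proof}

\section{Conclusion}
\label{sec:conc}

With rational weights of either sign, rational diagonalizable matrices and rational simple matrices define the same weighted sums of powers, in the same dimension. The translation takes polynomial time and rests on identity~(\ref{eq:identity}), so any decision procedure for the simple case serves as a black box for the diagonalizable case. The translation increases the number of matrices by a factor of at most $k+1$, and so it does not by itself transfer results that are specific to a single matrix.

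\begin{thebibliography}{9}

\bibitem{ACP}
Akshay, S., Chakraborty, S., Pal, D.: On eventual non-negativity and positivity for the weighted sum of powers of matrices. In: IJCAR 2022. Springer (2022). Statement and section numbers refer to arXiv:2205.09190

\bibitem{DC}
D'Costa, J.: Eventual nonnegativity of a matrix is in P. arXiv:2609.23839 (2026)

\bibitem{DOW}
D'Costa, J., Ouaknine, J., Worrell, J.: Nonnegativity problems for matrix semigroups. In: STACS 2024. arXiv:2311.06241

\bibitem{HK}
Hoffman, K., Kunze, R.: Linear Algebra, 2nd edn. Prentice-Hall (1971)

\bibitem{LLL}
Lenstra, A.K., Lenstra, H.W., Lov\'asz, L.: Factoring polynomials with rational coefficients. Mathematische Annalen \textbf{261}, 515--534 (1982)

\bibitem{OW}
Ouaknine, J., Worrell, J.: Ultimate positivity is decidable for simple linear recurrence sequences. In: ICALP 2014. Springer (2014). Statement numbers refer to arXiv:1309.1914

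\end{thebibliography}

\end{document}
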